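# The Two Obstructions to Rematerialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Rematerialization saves memory by recomputing intermediate values. We ask which property of a computation graph decides how much can be saved, and show that the two classical hard instances, binary trees and two-dimensional walls, are the only obstructions. Suppose that tensors have unit size and indegrees are bounded. A graph with no subdivision of a given binary in-tree with $\ell$ leaves can be computed in memory $O(\ell\log^2\ell)$, however large the graph is. For every tree this is optimal up to logarithmic factors. An $n$-node graph with no subdivision of a given directed wall can be computed in memory polylogarithmic in $n$. Consequently, the worst-case memory of any class closed under topological minors is bounded, polylogarithmic, or $\Omega(\sqrt n)$.

## 1 Introduction

Whether a large model can be trained often depends on whether its intermediate tensors fit in memory. A schedule can relieve this pressure by discarding a tensor and recomputing it later. The benefit varies enormously with the computation graph. A chain needs constant memory, a complete binary tree needs logarithmic memory [18], and a two-dimensional grid of $n$ operations needs $\Omega(\sqrt n)$ memory no matter how much is recomputed [4].

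Kumar, Purohit, Svitkina, Vee, and Wang [15] approached this variation through graph structure. They showed that memory $O(k\log n)$ suffices at treewidth $k$, and they asked for the structural parameter that characterizes rematerialization. Treewidth and pathwidth cannot be that parameter. Take two chains, and let each node of the second read one node of the first. The treewidth can be linear in $n$, yet constant memory suffices, since the first chain can be rerun whenever it is needed.

In this paper we answer the question for peak memory, in the form of two exclusion theorems. Say that a graph *contains* a pattern if it has a subgraph obtained by stretching the edges of the pattern into directed paths. Informally, our main result is that a graph needing memory $M$ contains *every* binary in-tree with at most about $M/\log^2M$ leaves (Theorem 7). Thus the optimal memory is bounded above and below by functions of one parameter, the height of the largest complete binary in-tree in the graph. The number of nodes plays no role.

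Our second result concerns the *wall*, which is the computation graph of a multilayer recurrent network unrolled in time. Excluding any fixed wall makes polylogarithmic memory sufficient (Theorem 13). Together, the theorems classify all classes of bounded indegree that are closed under containment.

| The class includes | Worst-case memory on $n$ nodes |
|---|---|
| not all binary in-trees | $O(1)$ |
| all binary in-trees, but not all walls | between $\Omega(\log n)$ and $\log^{O(1)}n$ |
| all walls | $\Omega(\sqrt n)$ |

For unit sizes, optimal memory is the classical black pebbling number, so these are also structure theorems for the pebble game. They concern memory alone, and we do not optimize schedule length.

## 2 Preliminaries

### 2.1 Computation Graphs and Schedules

A computation graph is a directed acyclic graph (DAG) $G$ on $n$ nodes, each producing a tensor of positive size. The *inputs* of a node are its immediate predecessors. A schedule starts with empty memory. At each step it either discards a stored node, or computes and stores a node whose inputs are all stored. Its *peak memory* is the largest total size stored at once.

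For an induced subgraph $H$, let $M_H(v)$ be the least peak memory of a schedule that computes $v$, where inputs outside $H$ are ignored. Put $M(H)=\max_v M_H(v)$ and $M(\emptyset)=0$. When all nodes of $G$ feed one final node, $M(G)$ is the optimum in the model of [15].

Let $M_{\max}$ be the largest size of a tensor and $M_{\rm in}$ the largest total size of the inputs of a node. **In all upper-bound proofs we rescale so that $M_{\rm in}+M_{\max}=1$.**

Paths are directed, and disjoint means node-disjoint. A node is its own ancestor and descendant. A DAG is *rooted* if it has exactly one sink. A set of nodes is *closed* in $H$ if it contains all inputs in $H$ of its members. We fix a topological order of $G$, to which "before" and "earliest" refer. Logarithms are to base two.

**Lemma 1.** *Let $H$ be an induced subgraph of $G$ and let $Y\subseteq V(H)$.*

*(a) $M_H(v)$ depends only on the ancestors of $v$ in $H$. It does not increase if other nodes are deleted or if $v$ is replaced by an ancestor.*

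*(b) If $A$ is closed in $H$, then $M(H)\le M(H[A])+M(H-A)+1$.*

*(c) $M(H)\le M(H-Y)+|Y|$.*

*(d) If $v\notin Y$, then $M_H(v)\le |Y|+\max\{M_{H-Y}(v),\ \max_{y\in Y}M_H(y)\}$.*

*Proof.* Part (a) follows by restricting schedules. For (b), run a schedule for $H-A$. Before each computation, compute its inputs in $A$ one at a time from scratch, and discard them afterwards.

For (c), it suffices to treat $Y=\{y\}$. Compute the inputs of $y$ one at a time in $H-y$, compute $y$, and keep only $y$ while running a schedule for $H-y$. For (d), compute the nodes of $Y$ one at a time from scratch, and keep them while running a schedule for $H-Y$. $\square$

### 2.2 Trees and Walls

A *subdivision* of a DAG $S$ replaces its edges by internally disjoint paths. A DAG *contains* $S$ if some subgraph is a subdivision of $S$, and is *$S$-free* otherwise. This is the topological minor relation for DAGs.

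By a *tree* we always mean a binary in-tree: edges point toward the root, and every node has zero or two inputs. A tree $S$ with $\ell(S)$ leaves has $2\ell(S)-1$ nodes. The *Strahler number* $h(G)$ is the largest height of a complete binary tree contained in $G$.

The *wall* $W_q$ has a cell $a_{ij}\to b_{ij}$ for each $1\le i,j\le q$. Its other edges are $b_{ij}\to a_{i+1,j}$ and $b_{ij}\to a_{i,j+1}$, whenever these nodes exist.

With unit sizes, $M$ does not increase on passing to a subgraph. Nor does it increase on contracting an edge $(u,v)$ where $u$ is the only input of $v$: store the merged node whenever $u$ or $v$ is stored. Hence $M(G)\ge M(S)$ whenever $G$ contains $S$. We use three classical lower bounds.

**Theorem 2** ([18], [4], [19], respectively)**.** *With unit sizes:*

*(a) the complete binary tree of height $h$ needs memory at least $h+1$;*

*(b) $M(W_q)\ge q$;*

*(c) some DAGs of indegree two with at most $n$ nodes need memory $\Omega(n/\log n)$.*

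Cook [4] proves (b) for the pyramid with $q$ base nodes. It arises from $W_q$ by keeping the cells with $i+j>q$ and contracting each of them.

## 3 Constant Memory via Excluded Trees

For a tree $T$, let $F(T)$ be the maximum of $M(H)$ over all $T$-free induced subgraphs $H$ of $G$. If $T$ is a single node, then $F(T)=0$. We bound $F(T)$ by induction on $T$, in two steps. First we show that, at any point of the computation, a small checkpoint makes everything still needed from the past cheap to recompute. Then we show how to move between checkpoints while holding only a few of them.

### 3.1 Small Checkpoints

The first lemma adapts Diestel's proof of the pathwidth theorem [5] to DAGs.

**Lemma 3.** *Let $S$ be a tree with $t$ nodes and let $H$ be a DAG containing $S$. Suppose every node of $H$ has a path to a set $Z$. Then there are sets $Y\subseteq C\subseteq V(H)$ with $|Y|\le t$ such that*

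*(i) every node of $C$ has a path to $Z$ inside $C$;*

*(ii) $H[C]$ contains $S$, but $H[C\setminus Y]$ does not;*

*(iii) all inputs of nodes in $C\setminus Y$ lie in $C$.*

*Proof.* Number the nodes of $S$ from $1$ to $t$ so that the root is $1$ and each $j>1$ points to a node $p(j)<j$. Let $\partial C$ be the set of nodes of $C$ with an input outside $C$. Call $C$ *admissible* if it satisfies (i) and $H[C]$ is $S$-free.

Let $C_0$ be a maximal admissible set with $\partial C_0=\emptyset$. Choose $u_1\in Z\setminus C_0$. Such a node exists, since otherwise $C_0=V(H)$. At the start of stage $k\ge1$ we maintain the following.

- $C_{k-1}$ is maximal among admissible sets $C$ with $|\partial C|\le k-1$.
- There are disjoint paths $P_1,\dots,P_{k-1}$ inside $C_{k-1}$ whose first nodes form $\partial C_{k-1}$. The path $P_j$ ends at $u_j$.
- $u_k\notin C_{k-1}$, and for $1<j\le k$ the node $u_j$ has an edge to a node of $P_{p(j)}$.

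Put $R=\partial C_{k-1}\cup\{u_k\}$ and $I=C_{k-1}\setminus\partial C_{k-1}$, and let $P_k$ be the one-node path $u_k$. If $H[I\cup R]$ contains $S$, we stop with $C=I\cup R$ and $Y=R$.

This happens at the latest when $k=t$. Indeed, the paths and their connecting edges then contain $S$. A leaf $j$ is represented by $u_j$, and any other node $j$ by the later of the two points of $P_j$ where its inputs attach.

If we do not stop, let $C_k$ be a maximal admissible superset of $I\cup R$ with $|\partial C_k|\le k$. We claim that $H[C_k\setminus I]$ has $k$ disjoint paths from $\partial C_k$ to $R$.

Otherwise, by Menger's theorem, a set $W$ of at most $k-1$ nodes meets all such paths. Let $C'$ consist of $I$ and all nodes $v$ having a path to $R$ in $H[C_k\setminus I]$ that avoids $W\setminus\{v\}$. Then $I\cup R\subseteq C'\subseteq C_k$, and $C'$ is admissible. Consider $v\in C'\setminus W$. If $v\in I$, its inputs lie in $C_{k-1}$. If not, its path avoids $W$, so $v\notin\partial C_k$, and each input of $v$ either lies in $I$ or extends that path. Thus $\partial C'\subseteq W$, contradicting the maximality of $C_{k-1}$.

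Since $|R|=k$ and $|\partial C_k|\le k$, the $k$ paths start at all the nodes of $\partial C_k$ and meet $I\cup R$ only at their last nodes. Prepend them to $P_1,\dots,P_k$. Finally, let $u_{k+1}$ be an input, outside $C_k$, of the first node of $P_{p(k+1)}$. This restores the invariants. $\square$

For the rest of this section, fix a tree $T$ whose root has subtrees $T_1,T_2$ with $\ell_1\le\ell_2$ leaves. Put
$$K=2\ell_1-1,\qquad D=F(T_1)+F(T_2)+1.$$
The letter $H$ now denotes a $T$-free induced subgraph of $G$.

**Lemma 4** (Checkpoint)**.** *Let $H$ be rooted with sink $z$, and let $A$ be closed in $H$ with $z\notin A$. There is a set $Y\subseteq A$ with $|Y|\le K$ such that $M_{H-Y}(v)\le D$ for every $v\in A$ that has a path to $z$ in $H-Y$.*

*Proof.* If $H[A]$ is $T_1$-free, take $Y=\emptyset$. Otherwise apply Lemma 3 to $H[A]$ and $T_1$, with $Z$ the set of nodes of $A$ having an edge that leaves $A$. This gives $C$ and $Y$.

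Let $R$ be the set of nodes of $A$ with a path to $z$ in $H-Y$. It is closed in $H-Y$. The set $R\cap C$ is closed in $H[R]$ by (iii), and induces a $T_1$-free graph by (ii).

Suppose that $H[R\setminus C]$ contains $T_2$. The root of this copy has a path to $z$ avoiding $Y$, and by (iii) the path never enters $C$. By (i), the root of the copy of $T_1$ in $C$ has a path to $z$ that stays in $C$ until it leaves $A$. No path re-enters $A$, so the two paths first meet outside $A$. Following them to that point joins the two copies into a subdivision of $T$, a contradiction.

Hence $H[R\setminus C]$ is $T_2$-free, and Lemma 1(b) gives $M(H[R])\le D$. $\square$

### 3.2 Moving Between Checkpoints

Call a node $v$ *expensive in $H$* if $M_H(v)>D$, and let $H^*$ be the subgraph induced by the expensive nodes. By Lemma 1(a), descendants of expensive nodes are expensive. Also, if $H'$ is an induced subgraph of $H$, then $H'^*$ is an induced subgraph of $H^*$. We use checkpoints to exclude smaller and smaller trees from $H^*$.

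Let $\pi=(S_1,\dots,S_r)$ be a nonempty list of trees. A *$\pi$-comb* consists of a path, called the *backbone*, and a subdivision of each $S_j$ joined from its root to the backbone by a path. These pieces are disjoint except at their points of attachment. We require that:

- the joining paths end at distinct backbone nodes, other than the first, in the order $1,\dots,r$;
- the first node of the backbone is the earliest node of the whole comb.

A comb *starts* and *ends* where its backbone does. A $\pi$-comb ending at $u$ and a $\pi'$-comb starting at $u$ share only $u$. Their union is therefore a comb for the concatenated list $\pi\pi'$. Define
$$\alpha(S)=\max\{M(H): H^*\text{ is }S\text{-free}\},\qquad \beta(\pi)=\max\{M(H): H^*\text{ has no }\pi\text{-comb}\}.$$
When bounding these quantities we may assume that $H$ is rooted, by passing to the ancestors of a node that attains $M(H)$. We write $z$ for its sink.

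**Lemma 5** (Splitting)**.** $\beta(\pi\pi')\le K+\max\{\beta(\pi),\beta(\pi')\}$.

*Proof.* Suppose $H^*$ has no $\pi\pi'$-comb. Let $A$ be the set of nodes of $H$ at which no $\pi$-comb of $H^*$ ends. A backbone can be extended along any outgoing edge, so $A$ is closed. By definition, $M(H[A])\le\beta(\pi)$. If $z\in A$, we are done.

Otherwise take $Y\subseteq A$ from Lemma 4, and let $H'$ be induced by the ancestors of $z$ in $H-Y$. No node of $A$ is expensive in $H'$. Thus a $\pi'$-comb in $H'^*$ would start where a $\pi$-comb of $H^*$ ends, which is impossible. Hence $M_{H-Y}(z)\le\beta(\pi')$, and Lemma 1(d) finishes the proof. $\square$

**Lemma 6** (Sweeping)**.** *For every tree $S$, we have $\beta((S))\le\alpha(S)+3K+1$.*

*Proof.* Suppose $H^*$ has no $(S)$-comb. If $H^*$ is empty, then $M(H)\le\alpha(S)$. Otherwise let $o$ be its earliest node. We use the following observation.

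> $(*)$ Let $H'$ be an induced subgraph of $H$. If some path from $o$ to $z$ in $H$ has no node that is expensive in $H'$, then $M(H')\le\alpha(S)$.

Indeed, a copy of $S$ in $H'^*$ would avoid this path. Following a path from the root of the copy toward $z$, until it first meets the given path, would produce an $(S)$-comb in $H^*$ starting at $o$.

For a set $X$, let $N(X)$ be the set of nodes with a path to $z$ in $H-X$. Our schedule passes through memory states $X$ with $1\le|X|\le K$ that satisfy this invariant:

> Every $x\in X$ is the end of a path from $o$ that avoids $N(X)$.

The first state is $\{o\}$. No proper ancestor of $o$ is expensive, so this state is reached with memory at most $\alpha(S)+1$. From a state $X$ with $z\notin X$ we will move to a state $X'$ with $N(X')\subsetneq N(X)$. Repeating this eventually stores $z$.

*Choosing the next state.* Let $a$ be the earliest descendant of $o$ in $N(X)$, and put $X^+=X\cup\{a\}$. Each node of $X^+$ is the end of a path from $o$ whose other nodes avoid $N(X)$. Call this its *access path*.

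A *blocker* is a set of at most $K$ nodes that meets every path from $X^+$ to $z$. For example, $\{z\}$ is a blocker. Choose a blocker $X'$ whose latest node $b$ is as early as possible and, subject to this, which is minimal under inclusion. A path to $z$ that avoids $X'$ also avoids $X^+$. Hence $N(X')\subseteq N(X)\setminus\{a\}$.

Let $x'\in X'$. By minimality, some path from $X^+$ to $z$ meets $X'$ only at $x'$. Since $X'$ is a blocker, the part after $x'$ avoids $X^+$, and so $x'\in X\cup N(X)$. For the same reason, the part up to $x'$ avoids $N(X')$. Prepending an access path to this part proves the invariant for $X'$.

*Reaching the next state.* Let $H'$ be induced by the nodes of $N(X)$ strictly before $b$. Apply Lemma 4 to the rooted graph $H[N(X)]$ and its closed set $V(H')$, obtaining $Y$.

By the choice of $b$, the set $Y$ is not a blocker. So some path $P$ from $X^+$ to $z$ avoids $Y$, and we may assume that only its first node lies in $X^+$. Every node of $P$ in $H'$ has a path to $z$ in $H[N(X)]-Y$. By Lemma 4, no such node is expensive in $H'-Y$. Prepending an access path to $P$ adds no node of $H'$. Thus $(*)$ gives $M(H'-Y)\le\alpha(S)$, and Lemma 1(c) gives
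$$M(H')\le\alpha(S)+K.$$

All inputs of nodes in $V(H')\cup(X'\setminus X)$ lie in $X\cup V(H')$. While keeping $X$, we can therefore compute and keep the nodes of $X'\setminus X$ one by one, obtaining each missing input from a schedule for $H'$. We then discard $X\setminus X'$. The peak memory is at most $|X|+|X'|+1+M(H')\le\alpha(S)+3K+1$. $\square$

**Theorem 7** (Excluded Tree)**.** *Let $T$ be any binary in-tree with $\ell$ leaves. Every $T$-free computation graph $G$ satisfies*
$$M(G)\le 8\,\ell\log^2\ell\cdot(M_{\rm in}+M_{\max}).$$

*Proof.* We prove $F(T)\le8\ell\log^2\ell$ by induction on $\ell$. The case $\ell=1$ is trivial, so assume the notation above.

For a list $\pi=(S_1,\dots,S_r)$, put $w(\pi)=\sum_j\ell(S_j)$. We first show that
$$\beta(\pi)\le\max_j\Big\{\beta((S_j))+2K\Big(1+\log\frac{w(\pi)}{\ell(S_j)}\Big)\Big\}.\tag{1}$$
Choose $i$ so that the lists before and after $S_i$ each have weight at most $w(\pi)/2$. At most two applications of Lemma 5 bound $\beta(\pi)$ by $2K$ plus the largest value of $\beta$ on these three parts, omitting empty ones. Induction on $r$ gives (1).

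Next we show that every tree $S$ satisfies
$$\alpha(S)\le D+8K\log\ell(S).\tag{2}$$
If $S$ is a single node, an $S$-free $H^*$ is empty, so $\alpha(S)\le D$. Otherwise walk from the root of $S$ to a leaf, always entering a subtree with at least as many leaves as its sibling. List the subtrees hanging off this heavy path, from the leaf to the root, as $\pi=(S_1,\dots,S_r)$. Then $w(\pi)\le\ell(S)$ and $\ell(S_j)\le\ell(S)/2$ for all $j$. Every $\pi$-comb contains $S$, so $\alpha(S)\le\beta(\pi)$. By (1) and Lemma 6,
$$\alpha(S)\le\max_j\Big\{\alpha(S_j)+5K+1+2K\log\frac{\ell(S)}{\ell(S_j)}\Big\}\le\max_j\Big\{\alpha(S_j)+8K\log\frac{\ell(S)}{\ell(S_j)}\Big\}.$$
Induction on $\ell(S)$ gives (2).

Since $F(T)\le\alpha(T)$, taking $S=T$ yields
$$F(T)\le F(T_1)+F(T_2)+16\ell_1\log\ell\le8\log\ell\cdot(\ell_1\log\ell_1+\ell_2\log\ell_2+2\ell_1).$$
We have $\ell_1\log(\ell/\ell_1)\ge\ell_1$. Also $\ell_2\log(\ell/\ell_2)\ge\ell_1$, because $\log(1+x)\ge x$ on $[0,1]$. The last factor is therefore at most $\ell\log\ell$. $\square$

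The bound is optimal up to a factor $O(\log^3\ell)$ for every $T$. Any graph with fewer than $\ell$ nodes is $T$-free, and by Theorem 2(c) such a graph can need memory $\Omega(\ell/\log\ell)$.

**Corollary 8.** *If $G$ has unit sizes, indegree at most $\Delta$, and Strahler number $h$, then*
$$h+1\le M(G)\le16(\Delta+1)(h+1)^2\,2^h.$$

*Proof.* Use Theorem 2(a) for the lower bound. For the upper bound, apply Theorem 7 to the complete tree of height $h+1$. $\square$

The base $2$ cannot be lowered. The graphs of Theorem 2(c) have $2^h\le n$, and so need memory $\Omega(2^h/h)$.

## 4 Polylogarithmic Memory via Excluded Walls

Write $u\preceq v$ if $G$ has a path from $u$ to $v$, and $u\prec v$ if also $u\ne v$. In this section, the order $\preceq$ always refers to the original graph $G$.

A sequence of *pivots* $\bar v=(v_1\prec\dots\prec v_r)$ defines the intervals
$$I_1=\{u:u\preceq v_1\},\qquad I_i=\{u:v_{i-1}\prec u\preceq v_i\}\quad(2\le i\le r).$$
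A path *threads* $\bar v$ if it meets every $I_i$. A *$(k,r)$-braid* consists of $k$ disjoint paths that thread the same $r$ pivots. We show that large memory forces a large braid, and that a large braid contains a wall.

Put $A_0=\emptyset$ and $A_i=\{u:u\preceq v_i\}$. These sets are closed and nested. Hence every path visits the *slabs* $B_i=A_i\setminus A_{i-1}$ in increasing order. Note that $I_i\subseteq B_i$.

**Lemma 9.** *If $G$ has no $(k,r)$-braid, then for any $r$ pivots there is a set of fewer than $k$ nodes meeting every path that threads them.*

*Proof.* Form a graph $G'$ on $A_r$ by keeping the edges within each slab and, for each $i<r$, the edges from $I_i$ to $B_{i+1}$. Every path from $I_1$ to $I_r$ in $G'$ threads the pivots.

Conversely, consider a threading path. Its last node in $B_i$ is a descendant of a node of $I_i$, and so lies in $I_i$. Its initial segment in $A_r$ is therefore a path from $I_1$ to $I_r$ in $G'$. Apply Menger's theorem in $G'$. $\square$

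We describe schedules through the game that defines DAG-depth [9]. A *position* is an induced subgraph $H$ of $G$ that is rooted or empty. In each round we name a node $y$. The adversary chooses a node of $H-y$, and its ancestors in $H-y$ induce the new position. If $H-y$ is empty, so is the new position. By Lemma 1(a) and (c), if we can empty every position in $\tau$ rounds, then $M(G)\le\tau$.

Given pivots $\bar v=(v_1,\dots,v_j)$, call a node $u$ of the current position $H$ *live* if $v_j\prec u$ and some path of $H$ that threads $\bar v$ ends at $u$. When $j=0$, every node of $H$ is live. Let $L(\bar v)$ be the set of live nodes. It can only shrink during play. If it is nonempty, it contains the sink of $H$, which is then its greatest element under $\preceq$.

Let $\tau_j$ be the least number of rounds in which we can force $L(\bar v)=\emptyset$, from every position and for every sequence of $j$ pivots. Put $\lambda=\lfloor\log n\rfloor+1$.

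**Lemma 10.** $\tau_j\le\lambda^3(\tau_{j+1}+1)$.

*Proof.* Fix $\bar v$ and write $L=L(\bar v)$. Let $v$ be a node that is, or once was, live. To *probe* $v$, we name $v$ and then force $L(\bar v,v)=\emptyset$. This takes at most $\tau_{j+1}+1$ rounds.

We claim that after the probe, either $L$ has no node $a\preceq v$, or it has no node $b\succeq v$. Suppose it has both. Since $v$ has been deleted, $v\prec b$, and hence $v\prec z$ for the current sink $z$. The node $a$ lies in the last interval of $(\bar v,v)$. Take a path that threads $\bar v$ and ends at $a$, and extend it to $z$ within the position. This shows that $z\in L(\bar v,v)$, a contradiction.

It remains to empty $L$ with $\lambda^3$ probes. Say that $u$ *dominates* a nonempty set $A$ if $a\preceq u$ for more than half of the nodes $a\in A$. If $|L\cap A|>|A|/2$, then the greatest element of $L$ dominates $A$. We use three nested loops.

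> **while** $L\ne\emptyset$:
>> $A\leftarrow L$
>>
>> **while** $|L|>|A|/2$:
>>> $B\leftarrow$ the nodes of $L$ that dominate $A$
>>>
>>> **while** $|L|>|A|/2$ and $|L\cap B|>|B|/2$:
>>>> $C\leftarrow$ the nodes of $L$ that dominate $B$
>>>>
>>>> probe a node $v\in B$ such that $v\preceq c$ for more than half of the nodes $c\in C$

The loop conditions ensure that $B$ and $C$ are nonempty. The node $v$ exists by counting the pairs $b\preceq c$ in $B\times C$.

If a probe leaves no node $a\preceq v$ in $L$, then $|L|<|A|/2$, because $v$ dominates $A$. Both inner loops then end. Otherwise the probe removes more than half of $C$ from $L$. Thus $|C|$ at least halves between consecutive iterations of the innermost loop. Likewise, $|B|$ at least halves between iterations of the middle loop, and $|A|$ between iterations of the outer loop. Each loop therefore runs at most $\lambda$ times per entry. $\square$

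**Theorem 11.** *If $G$ has no $(k,r)$-braid, then*
$$M(G)\le(k+r)(1+\log n)^{3r}(M_{\rm in}+M_{\max}).$$

*Proof.* Naming the nodes given by Lemma 9 shows that $\tau_r\le k-1$. Lemma 10 then gives $\tau_{r-i}\le(k-1+i)\lambda^{3i}$ by induction on $i$. Finally, $M(G)\le\tau_0$. $\square$

**Lemma 12.** *Let $q\ge2$, $k=4q^2$, and $r=4q^3\,2^{k^2}$. Every DAG with a $(k,r)$-braid contains $W_q$.*

*Proof.* Call the paths $P_1,\dots,P_k$ of the braid *lanes*, and call the $r/2$ sets $B_{2i-1}\cup B_{2i}$ *windows*. Every lane meets every window. A *link* is a path within one window that goes from one lane to another and has no inner node on any lane. The links in a window define a digraph on $\{1,\dots,k\}$.

Each of these digraphs is strongly connected. Indeed, any node of $P_x\cap I_{2i-1}$ has a path to any node of $P_y\cap I_{2i}$, through the pivot $v_{2i-1}$. This path stays in the window, and cutting it at the lanes gives a walk from $x$ to $y$. By the pigeonhole principle, the same digraph $\Gamma$ occurs in at least $2q^3$ windows. Call these windows *good*.

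We claim that $\Gamma$ has vertices $x_1,\dots,x_q$ and a walk from $x_1$ to $x_q$, with at most $2q(q-1)$ edges, that visits them in order and exactly once each. This is clear if $\Gamma$ has a path on $q$ vertices, so suppose that it has none.

Fix a vertex $c$. For each $x\ne c$, choose a path from $c$ to $x$ and a path from $x$ to $c$. Together they have fewer than $2q$ inner vertices. Joining each $x$ to these inner vertices defines an undirected graph on $k-1$ vertices with average degree at most $4q-2$. By Turán's theorem, it has an independent set of size at least $(k-1)/(4q-1)\ge q$. Take $x_1,\dots,x_q$ from this set, and walk from each $x_i$ through $c$ to $x_{i+1}$. This proves the claim.

We now realize the walk as a path of the DAG, which we call a *row*. Start on $P_{x_1}$ in a good window. For each edge of the walk, follow the current lane to the corresponding link in the next good window, and traverse that link. Finish by following $P_{x_q}$ into one more good window. The row uses at most $2q^2$ good windows. It meets each $P_{x_i}$ in a single subpath with at least one edge.

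Build $q$ rows $R_1,\dots,R_q$ in successive groups of good windows. They are disjoint and meet each $P_{x_i}$ in order. Let $a_{ij}$ and $b_{ij}$ be the first and last nodes of $P_{x_i}\cap R_j$. The rows and the $q$ chosen lanes connect these nodes into a subdivision of $W_q$. $\square$

Theorem 11 and Lemma 12 give the second exclusion theorem.

**Theorem 13** (Excluded Wall)**.** *For every $q\ge2$ there is a constant $c_q=2^{O(q^4)}$ such that every $W_q$-free computation graph on $n$ nodes satisfies*
$$M(G)\le c_q(1+\log n)^{c_q}(M_{\rm in}+M_{\max}).$$

## 5 The Three Growth Rates

In this section all tensors have unit size.

**Corollary 14.** *Let $\mathcal C$ be a class of DAGs of bounded indegree that includes every DAG contained in one of its members. Let $M_{\mathcal C}(n)$ be the maximum of $M(G)$ over its members with at most $n$ nodes. Exactly one of the following holds.*

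1. *$\mathcal C$ omits some tree, and $M_{\mathcal C}(n)=O(1)$.*
2. *$\mathcal C$ includes all trees but omits some wall, and $\Omega(\log n)\le M_{\mathcal C}(n)\le\log^{O(1)}n$.*
3. *$\mathcal C$ includes all walls, and $M_{\mathcal C}(n)=\Omega(\sqrt n)$.*

*Proof.* The upper bounds are Theorems 7 and 13, and the lower bounds are Theorem 2(a) and (b). The bounds also show that the cases are exclusive. $\square$

In particular, no such class has growth rate $\log\log n$, $2^{\sqrt{\log n}}$, or $n^{1/3}$. Classes of bounded pathwidth omit a tree, and classes of bounded treewidth omit a wall.

Since bounded treewidth gives memory $O(\log n)$, one might expect the same throughout the middle case. We show that this is false: the exponent in Theorem 13 must grow at least linearly with $q$.

**Theorem 15.** *For every fixed $r\ge1$, there are arbitrarily large $W_{r+6}$-free DAGs of indegree two that need memory $\Omega\big((\log n/\log\log n)^r\big)$.*

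*Proof.* Fix $d\ge2$. Let $G(j,r)$ be a single node if $j=0$ or $r=0$. Otherwise take $d$ *lower* copies of $G(j-1,r)$, $d$ *upper* copies of $G(j-1,r-1)$, and a new sink. Join the sink of every lower copy to every source of every upper copy. Join the sink of every upper copy to the new sink.

By induction, $G(j,r)$ has at most $(2d+1)^j$ nodes, and every non-source has exactly $d$ inputs. All paths from a source to a node $v$ have the same number of nodes, which we call the *depth* of $v$. The sink has depth at least $\binom jr$.

Take $j$ large and $d=\binom jr$. Replace each non-source $v$ by a path $\hat v$ of $d$ nodes, and let $\hat v=v$ for a source. The $i$th node of $\hat v$ reads the last node of $\hat u$, where $u$ is the $i$th input of $v$. The resulting graph $\hat G$ has indegree two. Its size $n$ satisfies $j\le\log n=O(j\log j)$, so $d=\Omega((\log n/\log\log n)^r)$.

*The memory is at least $d$.* Suppose a schedule always stores fewer than $d$ nodes. Let $v$ have depth $p$. Assume that no node of $\hat v$ is stored at time $t_0$, and that its last node is stored at a time $t_1>t_0$. We claim that at some time in $(t_0,t_1]$, at least $p$ nodes are stored on the paths replacing ancestors of $v$.

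This is clear for $p=1$. For $p>1$, take $t_0$ as late as possible, so that $\hat v$ has a stored node throughout $(t_0,t_1]$. Some input $u$ of $v$ has no stored node on $\hat u$ at time $t_0$. Every node of $\hat v$ is computed during $(t_0,t_1]$, so the last node of $\hat u$ is stored at some time in this interval. Induction applied to $u$ proves the claim. At the sink it gives $d$ stored nodes, a contradiction.

*There is no large wall.* A *weave* of length $N$ consists of two disjoint paths and nodes $c_1\prec\dots\prec c_N$ lying alternately on them. A subdivision of $W_q$ has a weave of length at least $q-1$. To see this, take the staircases through the cells $(x,y)$ with $y-x\in\{0,1\}$ and with $y-x\in\{2,3\}$, and use the cells $(1,1),(1,3),(3,3),(3,5),\dots$. It therefore suffices to show that every weave in $\hat G$ has $N\le r+4$.

A *block* is the union of the paths $\hat v$ over one copy of some $G(j',r')$ in the construction. Every node of a block reaches the last node of the block, and all edges leaving the block start there. In particular, no path leaves a block and returns. We use two facts.

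- A block containing $c_i$ and $c_{i+1}$, where $i\le N-2$, contains all of $c_i,\dots,c_{N-1}$. Otherwise $c_{N-1}$ and $c_N$ lie outside it, and both paths of the weave pass through its last node.
- A single path $\hat v$ contains at most two of the $c_i$. Otherwise it contains some $c_i,c_{i+1},c_{i+2}$, and the only path from $c_i$ to $c_{i+2}$ passes through $c_{i+1}$.

We show by induction on $r'$ that if a block of type $(j',r')$ contains $c_i,\dots,c_{N-1}$, then these are at most $r'+3$ nodes. We may take the smallest block containing them, since this does not increase $r'$. If it is a single path, there are at most two nodes.

Otherwise $r'\ge1$, and the nodes lie in one lower copy, one upper copy, and the path replacing the sink. By minimality and the first fact, the lower copy contains at most one of them. If the upper copy also contains at most one, the total is at most four. If not, it contains all but possibly the first, and induction bounds the total by $1+(r'+2)$. Applying this to $\hat G$ gives $N-1\le r+3$. $\square$

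## 6 Related Work

Checkpointing for chain-like computations is studied by Griewank [11] and Chen et al. [3]. The closest work to ours is that of Kumar et al. [15], whose bounds depend on treewidth or pathwidth and also control schedule length. Our hypotheses are weaker, and for classes closed under containment they are necessary as well as sufficient.

The pebble game goes back to Paterson and Hewitt [18], and Nordström [17] surveys it. For expression trees, the connection between registers and the Strahler number is classical [22]. For general DAGs, computing the pebbling number is PSPACE-complete [10]. With bounded indegree, memory $O(n/\log n)$ always suffices [12, 2], and $O(\sqrt n)$ suffices for planar graphs [16]. The latter shows that the third case of Corollary 14 is tight. We know of no earlier converse to the lower bounds for trees and pyramids.

Our theorems parallel the excluded-forest theorem for pathwidth [1], the grid theorem for treewidth [21], and the obstruction theorem for treedepth [14]. Directed versions are known for directed pathwidth [8] and directed treewidth [13], but both parameters are trivial on DAGs.

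Several ingredients come from this literature. Lemma 3 follows Diestel [5], whose argument Erde [8] earlier adapted to digraphs. Separating one copy of a tree by a small boundary, as in Lemma 4, follows Dujmović et al. [6]. In a DAG the separated part can still feed the rest of the graph, which is why the terms $F(T_1)$ and $F(T_2)$ add. The game in Section 4 is from [9] and is closely related to the Dymond–Tompa game [7]. Acyclic grids are extracted from systems of paths, under different hypotheses, by Reed et al. [20].

## 7 Conclusions

We showed that binary in-trees are the only obstruction to rematerialization in constant memory, and that walls are the only obstruction to polylogarithmic memory. Two quantitative gaps remain. For a tree with $\ell$ leaves, the worst-case memory lies between $\Omega(\ell/\log\ell)$ and $O(\ell\log^2\ell)$. For the wall $W_q$, the best exponent lies between $q-6$ and $2^{O(q^4)}$.

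The corresponding question for schedule length is open. With unit sizes, a shortest schedule using memory $M$ repeats no memory state, and so has at most $(n+1)^M$ steps. At bounded indegree this gives polynomial length when a tree is excluded, and quasipolynomial length when a wall is excluded. It would be valuable to know which obstructions prevent small memory and near-linear length from being achieved together.
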